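\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Pa}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\me}[1]{\langle #1\rangle}
\newcommand{\Me}[1]{\Big\langle #1\Big\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Overlap probability distributions at finite volume.\\
A polynomial rate for the Ghirlanda--Guerra identities\\
in the zero-field Sherrington--Kirkpatrick model.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Sherrington--Kirkpatrick model with $N$ spins, in zero field and at any
fixed positive temperature, we prove the Ghirlanda--Guerra identities for
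absolute overlaps with a polynomial error. The Hamiltonian is not perturbed and
no parameter is averaged. Given the overlaps among $s$ replicas, the overlap
between one of them and a further replica is, up to this error, a fresh sample
from the Parisi measure or a copy of one of its $s-1$ earlier overlaps, each with
probability $1/s$. The mean error is $O((\log N/N)^{5/18})$ on smooth even test
functions and $O((\log N/N)^{1/9})$ in Wasserstein distance, uniformly in $s$.
The same holds, with exponents $2/9$ and $4/45$, for all finite even mixed
$p$-spin models in zero field that contain a two-spin term.
\end{abstract}

\section{Introduction}

This paper is about the accuracy with which a finite spin glass obeys the
Ghirlanda--Guerra identities. Our main example is the Sherrington--Kirkpatrick
(SK) model in zero field, whose Boltzmann weights are proportional to
$e^{H(\sigma)}$ with
\[
H(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<k}J_{ik}\sigma_i\sigma_k,
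\qquad \sigma\in\{-1,1\}^N,
\]
the $J_{ik}$ being independent standard Gaussians. After adding a random
constant, which does not affect the Boltzmann state, $H$ is a centred Gaussian
process with
\begin{equation}\label{cov}
\E H(\sigma)H(\tau)=N\xi(\sigma\cdot\tau/N)
\end{equation}
and $\xi(t)=\beta^2t^2/2$. We allow any even polynomial $\xi(t)=\sum_{p\ge2}c_pt^p$
with $c_p\ge0$ and $c_2>0$. Constants $C,c>0$ depend only on $\xi$, which
includes the temperature.

Replicas $\sigma^1,\sigma^2,\dots$ are independent samples from the Boltzmann
state for one realisation of $H$, and $\me\cdot$ is the average over both the
replicas and the disorder. Since $H$ is even we use the absolute overlaps
\[
q_{ab}=q(\sigma^a,\sigma^b)=|\sigma^a\cdot\sigma^b|/N .
\]
We let $\A_s$ be the algebra generated by the signed overlaps among the first
$s$ replicas, and $\rho_{ab}(\cdot|\A_s)$ the conditional distribution of
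$q_{ab}$ at volume $N$. The theorem of Ghirlanda and Guerra \cite{GG} is the rule
\begin{equation}\label{gg}
\rho_{a,s+1}(\cdot|\A_s)=\frac1s\,\rho+\frac1s\sum_{b\ne a}\delta_{q_{ab}},
\end{equation}
where $a,b\le s$ and $\rho$ is the distribution of one overlap. They obtained it
in the thermodynamic limit, with the help of auxiliary interactions of all orders
and outside an exceptional set of parameters.

Much has been learned since. Panchenko showed that \eqref{gg} implies
ultrametricity \cite{PanU}. The averaging over parameters was removed for those
powers of the overlap that appear in the Hamiltonian \cite{Cha,PanG}. For the SK
model this covers only the square. Recently Aronow and Lopatto \cite{AL1} proved
\eqref{gg} in full for the unperturbed SK and even mixed $p$-spin models, in any
external field, and showed that $\rho$ is the Parisi measure $\mu$. This is the
closest earlier result. It concerns subsequential limits at fixed $s$ and gives
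no rate. Rates are known for the free energy \cite{AL2}, and the classical
convexity argument gives an error $N^{-1/4}$ for a power present in the
Hamiltonian, on average over its coefficient \cite[Chapter 12]{Tal}. We know of
no rate for the full rule \eqref{gg}, or for the convergence of $\rho$ to $\mu$,
in the low temperature phase of the SK model.

Here we prove such a rate. For the zero-field SK model at any $\beta>0$, for all
$N\ge2$ and $s\ge1$, and for every $g\in C^2[0,1]$ with $g'(0)=0$, we show that
\[
\Me{\Big|\E\big(g(q_{a,s+1})\,|\,\A_s\big)-\frac1s\mu(g)
-\frac1s\sum_{b\ne a}g(q_{ab})\Big|}
\le C\,\|g''\|_{2}\Big(\frac{\log N}{N}\Big)^{5/18},
\]
where $\mu(g)=\int g\,d\mu$ and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. The case
$s=1$ is a rate of convergence to the Parisi measure.

The proof starts from the fact that the disorder, conditioned on one replica, has
a log-concave law. This has been used for free energies and for local overlaps in
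\cite{ALMP} and in earlier works cited there; see also \cite{CHI}. We use it to
turn an estimate on the scale of the free energy into an estimate on Boltzmann
averages of order one.

In Section 2 we reduce all the identities to a lower bound on one generating
function. In Section 3 we bound that function by means of auxiliary Ruelle
cascades. Section 4 contains two estimates on the Parisi functional, and
Section 5 the theorem. Section 6 records what survives for short-ranged models,
and Section 7 collects some final remarks.

\section{Consequences of log-concavity}

For $f:[0,1]\to\mathbb R$ and $0\le n<1$ define
\begin{equation}\label{Lambda}
Z_f(\sigma)=\sum_\tau e^{H(\tau)+f(q(\sigma,\tau))},\qquad
\Lambda(f,n)=\log\E\sum_\sigma e^{H(\sigma)}Z_f(\sigma)^{n-1}.
\end{equation}
If $Z$ is the partition function, then $\Lambda(0,n)=\log\E Z^n$. In particular
$\Lambda(0,0)=0$.

By \eqref{cov}, the law of $H$ is invariant under the gauge transformations
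$\tau_i\mapsto\sigma_i\tau_i$. Hence the $2^N$ terms in $\Lambda$ have the same
expectation, and we may fix $\sigma=\one=(1,\dots,1)$. Write $H$ as a linear
function of a standard Gaussian vector $x$. Then $\log Z_f(\one)$ is jointly
convex in $(x,f)$. Pr\'ekopa's theorem \cite{Pre} states that marginals of
log-concave functions are log-concave. Since $n-1<0$, it shows that
$\Lambda(f,n)$ is concave in $f$. By H\"older's inequality it is convex in $n$.
Thus, for $0<n<1/2$,
\[
\Lambda(f,0)\ge2\Lambda(f,n)-\Lambda(f,2n),\qquad
\Lambda(f,2n)\le2\Lambda(0,2n)-\Lambda(-f,2n),
\]
and therefore
\begin{equation}\label{three}
\Lambda(f,0)\ge2\Lambda(f,n)+\Lambda(-f,2n)-2\Lambda(0,2n).
\end{equation}
This will let us work with positive $n$ only.

The next lemma says that the identities hold as soon as $\Lambda(\cdot,0)$ is
almost linear along a long segment.

\begin{lemma}\label{reduce}
Let $g:[0,1]\to\mathbb R$, $\bar g\in\mathbb R$, $T>0$ and $D\ge0$. Suppose that
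$\Lambda(\pm Tg,0)\ge\mp T\bar g-D$ for both signs. Then for every $s\ge1$ and
every $\A_s$-measurable $F$ with $|F|\le1$,
\[
\Big|\Me{F\Big(g(q_{1,s+1})-\frac{\bar g}s-\frac1s\sum_{b=2}^sg(q_{1b})\Big)}\Big|
\le\frac{5(D+2)}T .
\]
\end{lemma}

\begin{proof}
For a function $w$ on $\{-1,1\}^N$, let $\omega_w$ be the probability measure
proportional to $e^w$. Let $\phi(w)$ be the mean of
$F(\one,\sigma^2,\dots,\sigma^s)$ when $\sigma^2,\dots,\sigma^s$ are independent
with law $\omega_w$. Fix a direction $h$, and put $V=\Var_{\omega_w}h$ and
$S=\sum_{b=2}^s(h(\sigma^b)-\omega_w(h))$. The second derivative of
$\log\sum e^w$ in this direction is $V$. That of $\phi$ is the covariance of $F$
and $S^2$, which is at most $2(s-1)V$ in absolute value. With $\kappa=1/(2s)$ we
get
\[
\partial_h^2\log(1+\kappa\phi)\le\frac{2(s-1)\kappa}{1-\kappa}\,V\le V .
\]
So $(1+\kappa\phi(w))/\sum e^w$ is log-concave in $w$. Put
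$w_\lambda=H+\lambda g(q(\one,\cdot))$. By Pr\'ekopa's theorem,
\[
\Theta(\lambda)=\log\Big(2^N\,\E\,
\frac{e^{H(\one)}\,(1+\kappa\phi(w_\lambda))}{\sum_\tau e^{w_\lambda(\tau)}}\Big)
\]
is concave. The difference $\Theta(\lambda)-\Lambda(\lambda g,0)$ stays in
$[\log(1-\kappa),\log(1+\kappa)]$, an interval of length less than $2$.
Comparing $\Theta'(0)$ with the slopes of the chords over $[0,T]$ and $[-T,0]$
gives
\[
|\Theta'(0)+\bar g|\le\eta:=(D+2)/T .
\]
On the other hand, differentiation and gauge invariance give
\[
e^{\Theta(0)}\big(\Theta'(0)+\bar g\big)=\bar g-\me{g(q_{12})}
+\kappa\Me{F\Big(\bar g+\sum_{b=2}^sg(q_{1b})-s\,g(q_{1,s+1})\Big)} .
\]
The choice $F=0$ shows that $|\bar g-\me{g(q_{12})}|\le\eta$. Since
$e^{\Theta(0)}\le3/2$, the last term is at most $5\eta/2$ in absolute value.
Divide by $\kappa s=1/2$.
\end{proof}

\section{Auxiliary cascades and fractional moments}

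For a probability measure $\nu$ on $[0,1]$ put $\zeta_\nu(t)=\nu([0,t])$. The
Parisi functional is
\[
\Pa(\nu)=\Phi_\nu(0,0)-\frac12\int_0^1t\,\xi''(t)\zeta_\nu(t)\,dt ,
\]
where $\Phi_\nu$ solves
\begin{equation}\label{pde}
\partial_t\Phi+\frac{\xi''(t)}2\big(\Phi_{xx}+\zeta_\nu(t)\Phi_x^2\big)=0,
\qquad\Phi(1,x)=\log2\cosh x .
\end{equation}
It is Lipschitz with respect to the $L^1$ norm of $\zeta_\nu$ \cite{Gue}. It has
a unique minimiser, the Parisi measure $\mu$ \cite{AC2}.

We use Guerra's interpolation \cite{Gue}, written with cascades as in
\cite{ASS,PanB}. We apply it to partition functions with a prescribed overlap to
a reference configuration, which go back to Franz and Parisi \cite{FP}.

Fix $0<n<1$ and an integer $r\ge1$, and put $t_j=j/r$ for $0\le j\le r$. Let
$m_0,\dots,m_r$ be positive numbers with sum $1-n$, and set
\begin{equation}\label{nu}
\nu=n\delta_0+\sum_{j=0}^rm_j\delta_{t_j},\qquad \zeta_j=n+m_0+\dots+m_j .
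\end{equation}
Consider a tree of depth $r$. The children of each vertex at depth $j<r$ are
labelled by the points of an independent Poisson process with intensity
$\zeta_ju^{-1-\zeta_j}du$ on $(0,\infty)$. For a leaf $\alpha$, let $w_\alpha$ be
the product of the labels on its path. Let $\alpha\wedge\alpha'$ be the depth of
the last common ancestor of two leaves, and let $W=\sum_\alpha w_\alpha$. Put
$\vartheta(t)=t\xi'(t)-\xi(t)$, and take independent centred Gaussian fields
$y,z_1,\dots,z_N$ on the leaves with
\[
\E\,y(\alpha)y(\alpha')=N\vartheta(t_{\alpha\wedge\alpha'}),\qquad
\E\,z_i(\alpha)z_i(\alpha')=\xi'(t_{\alpha\wedge\alpha'}).
\]
We need three standard properties of cascades \cite[Chapter 2]{PanB}. First,
$0<\E W^n<\infty$, because $n<\zeta_0$. Second, up to a relabelling of the tree,
\begin{equation}\label{yfield}
(w_\alpha e^{y(\alpha)})_\alpha\overset d=(e^{NY}w_\alpha)_\alpha,
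\qquad Y=\frac12\int_0^1t\,\xi''\zeta_\nu\,dt .
\end{equation}
Third,
\begin{equation}\label{zfield}
\sum_\alpha w_\alpha\prod_{i=1}^N2\cosh z_i(\alpha)\overset d=e^{N\Phi_\nu(0,0)}W .
\end{equation}

We also need an identity for the weights
$W_j(\alpha)=\sum_{\alpha':\,\alpha\wedge\alpha'=j}w_{\alpha'}$. For all
$b_0,\dots,b_r>0$,
\begin{equation}\label{dir}
\E\sum_\alpha w_\alpha\Big(\sum_{j=0}^rb_jW_j(\alpha)\Big)^{n-1}
=\E W^n\prod_{j=0}^rb_j^{-m_j}.
\end{equation}
To see this, apply Mecke's formula for Poisson processes at each vertex on the
path to $\alpha$. Let $x_j$ be the product of the first $j$ labels, with $x_0=1$.
The left side becomes
\[
\int_{(0,\infty)^r}\E\Big(\sum_{j=0}^rb_jx_jU_j\Big)^{n-1}
\prod_{j=1}^r\zeta_{j-1}\,x_j^{m_j}\,\frac{dx_j}{x_j},
\]
where $U_0,\dots,U_{r-1}$ are the total weights of independent subcascades and
$U_r=1$. The substitution $x_j\mapsto x_jb_0/b_j$ extracts the factor
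$\prod_jb_j^{-m_j}$. For $b_0=\dots=b_r=1$ the left side is $\E W^n$, which
proves \eqref{dir}.

Finally, when $N\ge4r$, let
\[
I_j=\big[t_j-\tfrac1{2r},\,t_j+\tfrac1{2r}\big)\cap[0,1],\qquad
Z_j(\sigma)=\sum_{\tau:\ \sigma\cdot\tau/N\in I_j}e^{H(\tau)} .
\]
None of these sums is empty. Define
\[
L(m)=\log\E\sum_\sigma e^{H(\sigma)}\prod_{j=0}^rZ_j(\sigma)^{-m_j}.
\]

\begin{lemma}\label{interp}
If $N\ge4r$ and $\nu$ is given by \eqref{nu}, then
\begin{equation}\label{lower}
L(m)\ge nN\Pa(\nu)-\frac{N\xi''(1)}{8r^2}.
\end{equation}
Moreover, every probability measure $\nu$ with $\nu(\{0\})\ge n$ satisfies
\begin{equation}\label{upper}
\Lambda(0,n)\le nN\Pa(\nu).
\end{equation}
\end{lemma}

The bound \eqref{upper} is the known form of Guerra's bound for fractional
moments \cite{TalLD}.

\begin{proof}
For $0\le\theta\le1$ let
\[
H_\theta(\alpha,\tau)=\sqrt\theta\,\big(H(\tau)+y(\alpha)\big)
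+\sqrt{1-\theta}\;z(\alpha)\cdot\tau .
\]
The $\theta$-derivative of the covariance between $(\alpha,\tau)$ and
$(\alpha',\tau')$ is $N\Delta$, where
\[
\Delta=\xi(Q)-\xi(t)-\xi'(t)(Q-t),\qquad
Q=\tau\cdot\tau'/N,\quad t=t_{\alpha\wedge\alpha'} .
\]
It vanishes on the diagonal, and it is nonnegative because $\xi$ is convex on
$[-1,1]$.

Condition on the weights and fix $(\alpha,\sigma)$. Let $S_\theta(\alpha,\sigma)$
be the sum of $w_{\alpha'}e^{H_\theta(\alpha',\tau)}$ over the pairs
$(\alpha',\tau)$ with $\sigma\cdot\tau/N\in I_{\alpha\wedge\alpha'}$. Let
$[\,\cdot\,]$ be the average over two independent pairs, numbered $1$ and $2$,
drawn in proportion to the terms of this sum. Give the number $0$ to
$(\alpha,\sigma)$, and put
$R_\theta=e^{H_\theta(\alpha,\sigma)}S_\theta(\alpha,\sigma)^{n-1}$. Gaussian
integration by parts gives
\[
\frac d{d\theta}\E R_\theta=\frac N2\,\E R_\theta\Big((1-n)(2-n)[\Delta_{12}]
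-2(1-n)[\Delta_{01}]\Big).
\]
(One first keeps finitely many leaves, including $\alpha$, and removes the
truncation in the resulting inequality by dominated convergence.) We have
$\Delta_{12}\ge0$, and the constraint in $S_\theta$ gives
$\Delta_{01}\le\xi''(1)/(8r^2)$. Therefore
\[
\varphi(\theta)=\E\sum_{\alpha,\sigma}w_\alpha
e^{H_\theta(\alpha,\sigma)}S_\theta(\alpha,\sigma)^{n-1},
\]
where the weights are now averaged as well, satisfies
$\varphi(1)\ge e^{-N\xi''(1)/(8r^2)}\varphi(0)$.

At $\theta=0$ we bound $S_0$ by the unconstrained sum. By \eqref{zfield},
$\varphi(0)\ge e^{nN\Phi_\nu(0,0)}\E W^n$. At $\theta=1$ we use \eqref{yfield},
and then \eqref{dir} with $b_j=Z_j(\sigma)$. This gives
$\varphi(1)=e^{nNY}e^{L(m)}\E W^n$, and \eqref{lower} follows.

For \eqref{upper}, consider
$\E\big(\sum_{\alpha,\tau}w_\alpha e^{H_\theta(\alpha,\tau)}\big)^n$. Its
derivative is $n(n-1)$ times a nonnegative quantity, so it is nonincreasing. Its
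values at $0$ and $1$ are $e^{nN\Phi_\nu(0,0)}\E W^n$ and
$e^{nNY}\E Z^n\,\E W^n$. This proves \eqref{upper} for measures of the form
\eqref{nu}, with any $r$. The general case follows by continuity.
\end{proof}

Concavity now lets us pass from the products in $L$ to the sums in $\Lambda$.

\begin{proposition}\label{dual}
Let $N\ge C$, $1\le r\le N/4$ and $0<n<1$. For every $f\in C^1[0,1]$ with
$f(0)=0$,
\[
\frac1N\Lambda(Nf,n)\ge\inf_\nu\big(n\Pa(\nu)-\nu(f)\big)
-C\Big(\frac1{r^2}+\frac{r\log N}N+\frac{\|f'\|_\infty}r\Big).
\]
\end{proposition}

\begin{proof}
For $v\in\mathbb R^{r+1}$ let
\[
\ell(v)=\log\E\sum_\sigma e^{H(\sigma)}
\Big(\sum_{j=0}^re^{v_j}Z_j(\sigma)\Big)^{n-1},
\]
and put $v^0_j=Nf(t_j)$. Since $H$ is even,
$Z_{Nf}(\sigma)\le2e^{N\|f'\|_\infty/r}\sum_je^{v_j^0}Z_j(\sigma)$. Hence
\begin{equation}\label{bins}
\Lambda(Nf,n)\ge\ell(v^0)-N\|f'\|_\infty/r-\log2 .
\end{equation}
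The function $\ell$ is smooth, and it is concave by the argument of Section 2.
Choose $m=-\nabla\ell(v^0)$. Its entries are positive and sum to $1-n$, and
\begin{equation}\label{tangent}
\ell(v)+m\cdot v\le\ell(v^0)+m\cdot v^0\qquad\text{for all }v .
\end{equation}

Given $H$ and $\sigma$, the integers $v_j=-\lfloor\log Z_j(\sigma)\rfloor$
satisfy $1\le e^{v_j}Z_j(\sigma)<e$. For this $v$,
\[
\prod_jZ_j(\sigma)^{-m_j}\le e(r+1)\,e^{m\cdot v}
\Big(\sum_je^{v_j}Z_j(\sigma)\Big)^{n-1}.
\]
On the event $\max|H|\le N^2$ the vector $v$ ranges over a fixed set of at most
$(7N^2)^{r+1}$ points. Summing over them and using \eqref{tangent}, we see that
this event contributes at most
\[
e(r+1)(7N^2)^{r+1}e^{\ell(v^0)+m\cdot v^0}
\]
to $e^{L(m)}$. The complementary event contributes at most
$2^N\E(e^{2\max|H|};\,\max|H|>N^2)$, which is below $1/2$ for large $N$. Also
$e^{L(m)}\ge\E Z^n\ge1$, because $Z_j\le Z$. It follows that
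\[
\ell(v^0)\ge L(m)-m\cdot v^0-Cr\log N .
\]
Since $f(0)=0$, we have $m\cdot v^0=N\nu(f)$ with $\nu$ as in \eqref{nu}.
Combine this with \eqref{lower} and \eqref{bins}.
\end{proof}

\section{Stability of the Parisi measure}

Write $\Phi=\Phi_\mu$ and $\zeta=\zeta_\mu$. Let $B$ be a Brownian motion run
with variance $\xi'(t)$ at time $t$, and define
\[
dX_t=\xi''(t)\zeta(t)\Phi_x(t,X_t)\,dt+dB_t,\quad X_0=0,\qquad
u_t=\Phi_x(t,X_t),\qquad\Gamma(t)=\E u_t^2 .
\]
We use the following known facts.

\begin{enumerate}
\item[(a)] \cite{AC1,AC2} The function $\Phi$ is even and smooth in $x$, with
bounded derivatives of every positive order. We have $|\Phi_x|\le1$ and
$c\sech^2x\le\Phi_{xx}\le1$. It\^o's formula applies to $\Phi$ and its
$x$-derivatives, and $du_t=\Phi_{xx}(t,X_t)\,dB_t$.

\item[(b)] \cite{AC2} For every $\nu$, the value $\Phi_\nu(0,0)$ is the maximum,
over progressively measurable processes $v$ with $|v|\le1$, of
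\[
\E\Big[\log2\cosh\Big(B_1+\int_0^1\xi''\zeta_\nu v\,dt\Big)
-\frac12\int_0^1\xi''\zeta_\nu v^2\,dt\Big].
\]
For $\nu=\mu$ the maximum is attained at $v=u$.

\item[(c)] \cite{JT,AC1} The function
$G(t)=\frac12\int_t^1\xi''(t')(\Gamma(t')-t')\,dt'$ attains its minimum at every
point of $\supp\mu$, and $0\in\supp\mu$.

\item[(d)] In the SK model, $\mu=\delta_0$ for $\beta\le1$. For $\beta>1$, Lopatto
\cite{Lop} proved that $\supp\mu=[0,q_\beta]$ with $q_\beta>0$.
\end{enumerate}

By Fubini's theorem and (c), every $\nu$ satisfies
\begin{equation}\label{first}
\frac12\int_0^1\xi''(\zeta_\nu-\zeta)(\Gamma-t)\,dt=\int G\,d(\nu-\mu)\ge0,
\end{equation}
with equality if $\supp\nu\subset\supp\mu$.

Our first estimate is a quantitative form of the strict convexity argument of
Auffinger and Chen \cite{AC2}.

\begin{lemma}\label{convex}
For every $\nu$ and every $g\in C^2[0,1]$ with $g'(0)=0$,
\[
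|\nu(g)-\mu(g)|^2\le C\|g''\|_2^2\,\big(\Pa(\nu)-\Pa(\mu)\big).
\]
\end{lemma}

\begin{proof}
Put $M=\zeta_\nu-\zeta$ and $A(t)=\int_t^1\xi''M$. Since $u_0=0$,
\[
K:=\int_0^1\xi''Mu\,dt=\int_0^1A(t)\,du_t .
\]
Use $v=u$ in (b) for the measure $\nu$. The argument of $\log2\cosh$ is then
$X_1+K$. As $|K|\le\xi'(1)$, Taylor's formula gives
\[
\log\cosh(X_1+K)-\log\cosh X_1\ge u_1K+cK^2\sech^2X_1 .
\]
The martingale property gives $\E u_1K=\int\xi''M\Gamma$. Hence, by
\eqref{first},
\[
\Pa(\nu)-\Pa(\mu)\ge\frac12\int_0^1\xi''M(\Gamma-t)\,dt+c\,\E K^2\sech^2X_1
\ge c\,\E K^2\sech^2X_1 .
\]
By (a), and because $\xi''\ge\xi''(0)>0$, we have $\E K^2\ge c\|A\|_2^2$.
Burkholder's inequality gives $\E K^4\le C\|A\|_2^4$. Now H\"older's inequality,
\[
\E K^2\le(\E K^2\sech^2X_1)^{1/2}(\E K^4)^{1/4}(\E\cosh^4X_1)^{1/4},
\]
shows that $\Pa(\nu)-\Pa(\mu)\ge c\|A\|_2^2$. Finally, since $g'(0)=A(1)=0$,
\[
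\nu(g)-\mu(g)=-\int_0^1g'M\,dt=-\int_0^1(g'/\xi'')'A\,dt ,
\]
and $\|(g'/\xi'')'\|_2\le C\|g''\|_2$.
\end{proof}

The second estimate is the price of the condition $\nu(\{0\})\ge n$ in
\eqref{upper}. For the SK model its order goes back to Kondor's replica
computation \cite{Kon}. This price, and the linear growth of $\zeta$ at the
origin, are also used in \cite{AL2}. We include a proof.

\begin{lemma}\label{floor}
For $0<n<1$, let $\mu_n$ have distribution function $\max(\zeta,n)$. Then
$\Pa(\mu_n)-\Pa(\mu)\le Cn^k$, with $k=2$ in general and $k=5$ for the SK model.
\end{lemma}

\begin{proof}
Let $t_*=\inf\{t:\zeta(t)\ge n\}$. The solutions of \eqref{pde} for $\mu_n$ and
$\mu$ agree on $[t_*,1]$. The Cole--Hopf formula gives
$\Phi_{\mu_n}(0,0)=n^{-1}\log\E e^{n\Phi(t_*,B_{t_*})}$. By It\^o's formula,
$d\Phi(t,B_t)=\Phi_x\,dB_t-\frac12\xi''\zeta\Phi_x^2\,dt$. Girsanov's theorem
then yields
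\[
\Pa(\mu_n)-\Pa(\mu)=\frac1n\log\E e^{nV(\hat X)},\qquad
V(x)=\frac12\int_0^{t_*}\xi''(n-\zeta)\big(\Phi_x(t,x_t)^2-t\big)\,dt ,
\]
where $d\hat X_t=n\xi''\Phi_x(t,\hat X_t)\,dt+dB_t$ and $\hat X_0=0$. Since
$|V|\le Cnt_*$, this is at most $\E V(\hat X)+Cn^3t_*^2$.

We have $\supp\mu_n\subset\supp\mu$, so $\E V(X)=0$ by \eqref{first}. Before
time $t_*$, the drifts of $X$ and $\hat X$ at a point $x$ are both at most
$Cn\min(|x|,1)$ in absolute value. Thus $X_t$ and $\hat X_t$ have $L^2$ norms at
most $C\sqrt t$, and their difference has $L^2$ norm at most $Cnt^{3/2}$. Using
$|\Phi_x(t,x)^2-\Phi_x(t,x')^2|\le|x-x'|(|x|+|x'|)$, we get
$|\E V(\hat X)|\le Cn^2t_*^3$. Altogether,
\[
\Pa(\mu_n)-\Pa(\mu)\le C(n^2t_*^3+n^3t_*^2).
\]
This proves the case $k=2$.

For the SK model it remains to show that $t_*\le Cn$. If $\beta\le1$, then
$t_*=0$. Let $\beta>1$. By (c) and (d), $\Gamma(t)=t$ on $[0,q_\beta]$, so
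$\E\Phi_{xx}(t,X_t)^2$ is constant there. Its derivative is
$\beta^2\E(\Phi_{xxx}^2-2\zeta\Phi_{xx}^3)$, and $\Phi_{xx}\le1$. Hence
\begin{equation}\label{zetalow}
\zeta(t)\ge\tfrac12\,\E\Phi_{xxx}(t,X_t)^2
\quad\text{for almost every }t\le q_\beta .
\end{equation}
Put $\psi=-\Phi_{xxx}$. It is odd in $x$, and $\psi(1,x)=2\tanh x\sech^2x$.
Differentiating \eqref{pde} three times shows that
$\psi(t,X_t)\exp(3\beta^2\int^t\zeta\Phi_{xx})$ is a martingale. Start the
diffusion from $x\in(0,1]$ at a time $t\le1/2$, and stop it when it hits $0$.
This gives
\[
\psi(t,x)\ge\E_{t,x}\big(\psi(1,X_1);\ X>0\text{ on }[t,1]\big).
\]
On the positive half-line the drift lies in $[0,\beta^2]$. By the reflection
principle, with probability at least $cx$ the path $x+B_\cdot-B_t$ stays positive
and ends in $[1,2]$. On that event $X$ stays positive and
$X_1\in[1,2+\beta^2]$. So $|\psi(t,x)|\ge c|x|$ for $|x|\le1$ and $t\le1/2$.
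Since $|X_t-B_t|\le\beta^2t$, \eqref{zetalow} and monotonicity give
$\zeta(t)\ge ct$ for small $t$. Therefore $t_*\le Cn$.
\end{proof}

\section{Overlap probability distributions}

We can now assemble the estimates. Let $k$ be as in Lemma~\ref{floor}, let $N$ be
large, and set
\[
\varepsilon=\Big(\frac{\log N}N\Big)^{2/3},\qquad
r=\lceil\varepsilon^{-1/2}\rceil .
\]
Then $r^{-2}+r\log N/N\le C\varepsilon$. Take $g\in C^2[0,1]$ with
$g(0)=g'(0)=0$ and $\|g''\|_2\le1$, so that $\|g'\|_\infty\le1$. By
Lemma~\ref{convex}, for all $\nu$, all real $\lambda$ and all $0<n<1$,
\[
n\big(\Pa(\nu)-\Pa(\mu)\big)-\lambda\big(\nu(g)-\mu(g)\big)\ge-C\lambda^2/n .
\]
As $|\lambda|/r\le\lambda^2+\varepsilon$, Proposition~\ref{dual} gives
\[
\frac1N\Lambda(N\lambda g,n)\ge n\Pa(\mu)-\lambda\mu(g)
-C\Big(\frac{\lambda^2}n+\varepsilon\Big).
\]
In the other direction, \eqref{upper} and Lemma~\ref{floor} give
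\[
\frac1N\Lambda(0,n)\le n\Pa(\mu)+Cn^{k+1}.
\]
Insert these bounds in \eqref{three}. The terms containing $\Pa(\mu)$ cancel,
and for $0<n<1/2$ we are left with
\begin{equation}\label{linear}
\frac1N\Lambda(N\lambda g,0)\ge-\lambda\mu(g)
-C\Big(\frac{\lambda^2}n+n^{k+1}+\varepsilon\Big).
\end{equation}
This leads to our main result. Below, $W_1$ is the Wasserstein distance on
$[0,1]$.

\begin{theorem}
Let $H$ have covariance \eqref{cov}, where $\xi$ is an even polynomial with
nonnegative coefficients, $\xi(0)=0$ and $\xi''(0)>0$, and let there be no
external field. Put $\eta_N=(\log N/N)^{5/18}$ for the SK model, at any
$\beta>0$, and $\eta_N=(\log N/N)^{2/9}$ otherwise. There is a constant $C$,
depending only on $\xi$, such that the following holds for all $N\ge2$, $s\ge1$
and $a\le s$. For every $g\in C^2[0,1]$ with $g'(0)=0$,
\begin{equation}\label{main}
\Me{\Big|\E\big(g(q_{a,s+1})\,|\,\A_s\big)-\frac1s\mu(g)
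-\frac1s\sum_{b\ne a}g(q_{ab})\Big|}\le C\|g''\|_2\,\eta_N .
\end{equation}
Moreover,
\begin{equation}\label{wass}
\Me{W_1\Big(\rho_{a,s+1}(\cdot|\A_s),\
\frac1s\mu+\frac1s\sum_{b\ne a}\delta_{q_{ab}}\Big)}\le C\eta_N^{2/5}.
\end{equation}
\end{theorem}

\begin{proof}
By symmetry we may take $a=1$. Adding a constant to $g$ and rescaling it, we may
assume that $g(0)=0$ and $\|g''\|_2\le1$. Bounded values of $N$ are absorbed in
$C$. In \eqref{linear} choose
\[
n=\varepsilon^{1/(k+1)},\qquad\lambda=\pm\sqrt{n\varepsilon}.
\]
The hypothesis of Lemma~\ref{reduce} then holds with $\bar g=\mu(g)$,
$T=N\sqrt{n\varepsilon}$ and $D=CN\varepsilon$. Its error is at most
\[
C\sqrt{\varepsilon/n}=C\Big(\frac{\log N}N\Big)^{k/(3k+3)}=C\eta_N .
\]
Taking for $F$ the sign of the quantity inside the absolute value in
\eqref{main} proves the first claim.

For the second, fix a smooth nondecreasing $\chi$ that equals $0$ on
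$(-\infty,0]$ and $1$ on $[1,\infty)$. For $x\in[0,1]$ and $\delta>0$, put
$g_x(q)=\chi((q-x)/\delta)$. Then $g_x'(0)=0$ and $\|g_x''\|_2\le C\delta^{-3/2}$.
For every $q$ we have $\int_0^1|g_x(q)-1_{\{q>x\}}|\,dx\le\delta$. So any two
probability measures $P,P'$ on $[0,1]$ satisfy
\[
W_1(P,P')=\int_0^1\big|P((x,1])-P'((x,1])\big|\,dx
\le2\delta+\int_0^1|P(g_x)-P'(g_x)|\,dx .
\]
By \eqref{main}, the left side of \eqref{wass} is at most
$2\delta+C\delta^{-3/2}\eta_N$. Take $\delta=\eta_N^{2/5}$.
\end{proof}

\begin{corollary}
Under the same assumptions, the bounds \eqref{main} and \eqref{wass} also hold
for the difference between $\rho_{s+1,s+2}(\cdot|\A_s)$ and
\[
\frac2{s+1}\,\mu+\frac2{s(s+1)}\sum_{a<b\le s}\delta_{q_{ab}} .
\]
\end{corollary}

\begin{proof}
We follow \cite{GG}. Apply \eqref{main} with $s+1$ replicas and $a=s+1$,
condition on $\A_s$, and apply \eqref{main} to each of the terms $g(q_{b,s+1})$.
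The total error is at most twice that in \eqref{main}. The Wasserstein bound
follows by the same smoothing as above.
\end{proof}

\section{Short-ranged models}

Section 2 used only that $H$ is Gaussian with a gauge-invariant law. This is also
true of the zero-field Edwards--Anderson model with centred Gaussian couplings on
any finite graph. For such models we do not have Proposition~\ref{dual}.
Concavity nevertheless reduces the whole hierarchy of identities to a single one.

Let $g_{ab}$ be a fixed function of the sitewise product $\sigma^a\sigma^b$, for
instance a function of the site overlap or of the link overlap. Put
\[
d(g)=\me{g_{12}^2}+\me{g_{12}}^2-2\me{g_{12}g_{13}} .
\]

\begin{proposition}
Let $H$ be a centred Gaussian Hamiltonian on $\{-1,1\}^N$ with a gauge-invariant
law. Then $d(g)\ge0$. For every $s\ge2$ and every gauge-invariant function $F$ of
$s$ replicas with $|F|\le1$,
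\[
\Big|\Me{F\Big(g_{1,s+1}-\frac1s\me{g_{12}}-\frac1s\sum_{b=2}^sg_{1b}\Big)}\Big|
\le\sqrt{d(g)/s}.
\]
\end{proposition}

\begin{proof}
Fix $\sigma^1=\one$. By Pr\'ekopa's theorem, the function
\[
(\lambda,\kappa)\mapsto\log\Big(2^N\,\E\,e^{H(\one)}
\Big(\sum_{\sigma^2,\dots,\sigma^s}
e^{\sum_{b=2}^s(H(\sigma^b)+\lambda g_{1b})+\kappa F}\Big)^{-1/(s-1)}\Big)
\]
is concave. At the origin, its second derivative in $\lambda$ is $-d(g)$, and its
second derivative in $\kappa$ is at least $-1/(s-1)$. The mixed derivative is
$s/(s-1)$ times the average in the statement. The determinant of the Hessian is
nonnegative, which gives the bound.
\end{proof}

We do not claim that $d(g)$ is small for general $g$ in a short-ranged model.

\section{Concluding remarks and outlook}

The Ghirlanda--Guerra rule holds in the zero-field SK model at finite volume,
with an error that is a power of $N$ and does not grow with the number of
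replicas. The exponent $5/18$ is the product of two factors. The factor $2/3$
comes from dividing the range of the overlap into about $N^{1/3}$ intervals. The
factor $5/12$ comes from Lemmas~\ref{convex} and~\ref{floor}.

We do not claim that the exponents are optimal. Some power of $N$ is unavoidable:
at $\beta=1$ the overlap is of order $N^{-1/3}$ \cite{DH}, so the left side of
\eqref{wass} with $s=1$ cannot be of smaller order.

Our constants depend on the temperature. The proof uses gauge invariance, so it
does not cover a uniform external field, where the limiting statement is known
from \cite{AL1}. It would be interesting to extend the rate to that case, and to
obtain a comparable rate for ultrametricity, which we have not addressed.

\end{document}
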